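# A 3/4 Barrier for Probing-Augmented User-Centric Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In Probing-augmented User-Centric Selection (PUCS), a decision maker probes some of $M$ arms to see their resources and rewards, and then assigns $K$ plays to arms, probed or not. Xu et al. gave an offline approximation ratio of $(e-1)/(2e-1)\approx0.387$ and used it as the benchmark for online regret. We prove that every ratio above $3/4$ is NP-hard, even when rewards are deterministic. The hardness persists on instances where a vanishing share of the optimum is available without probing. On all such instances, with general reward distributions, we give an algorithm whose ratio tends to $1-e^{-\gamma}/2\approx0.719$, where $\gamma$ is Euler's constant. The best efficient ratio in this regime therefore lies between $0.719$ and $0.75$. In the online setting, no efficient learner has polynomially bounded, polynomially sublinear regret against a ratio above $3/4$, unless NP = RP.

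## 1 Introduction

User-centric selection [2] is a multi-play bandit model in which each arm holds a random number of resource units. In ridesharing, arms are pickup locations, plays are drivers, and resources are waiting passengers. The PUCS framework of Xu et al. [1] lets the platform inspect some locations before it dispatches drivers. Their greedy algorithm earns at least $0.387$ of the optimum. We ask how far this ratio can be raised.

The usual reduction from maximum coverage does not answer the question, because unprobed arms remain available. An arm that reliably serves a set of plays need not be probed. If arms are instead useful only rarely, expected coverage becomes nearly concave, and hence easy to optimize.

Our lower bound comes from the interaction of two kinds of supply. An *ample* supplier can serve all its neighbors, while a *unit* supplier can serve any one of them. When suppliers appear at Poisson rates, either kind alone gives a concave problem. Their mixture has approximation threshold exactly $3/4$, and it can be encoded in PUCS using only the randomness of the resource counts.

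**Contributions.**

- We prove that offline PUCS is NP-hard to approximate within any factor above $3/4$ (Theorem 1).
- We show that $3/4$ is the exact threshold of the Poisson problem behind the reduction (Proposition 1).
- We give an algorithm whose ratio tends to $0.719$ as the no-probing share of the optimum tends to zero (Theorem 2). Theorem 1 holds in this regime, and is within $0.031$ of the truth there.
- We extend the $3/4$ barrier to online learners (Theorem 3).

## 2 Related Work

Xu et al. [1] point to the NP-hardness of related probing problems [3], but prove no hardness for PUCS. We know of no earlier constant-factor hardness for it. Nearby selection problems admit approximation schemes, including choosing random variables to maximize their expected maximum [4] and choosing bidders for a position auction [5]. The latter scheme uses a concave Poisson relaxation. Our result rules out such schemes for general assignments with random capacities.

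The reduction starts from Label Cover [6, 7]. Its slabs in a product space follow the partition systems of Feige [8], which were extended to concave coverage in [9]. In those reductions the gap comes from overlaps between selected sets. Here slabs overlap equally in the two basic cases, and the gap comes from whether unit suppliers can avoid them. Our entropy step is of the kind used in parallel repetition [7]. The concavity of expected matroid rank under Poisson sampling is due to Dughmi, Roughgarden and Yan [10].

The algorithm borrows from online stochastic matching. Its constraints are those of the natural linear program of Huang and Shu [11], with the arrival rates made into variables. The truncation used in its analysis is the independent estimator of Tang, Wu and Wu [12], who obtain a ratio of $0.718$ for fractional online matching. Their $3/4$ impossibility result concerns ignorance of future arrivals, whereas ours is computational. The step specific to PUCS is Lemma 4, which charges the error of the Poisson constraints to the no-probing reward.

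## 3 The PUCS Framework

### 3.1 Arm, Play, and Resource Model

We use the model of [1]. Arm $m\in[M]$ has $D_m\in\{1,\dots,D_{\max}\}$ resource units. Play $k\in[K]$ earns $X_{m,k}\in[0,1]$, with mean $\mu_{m,k}$, if it receives one of them. All these variables are independent. Offline, their finite distributions are given explicitly.

### 3.2 Probing Model

The decision maker chooses $S\subseteq[M]$ with $|S|\le I$ and observes the variables of the arms in $S$. The best assignment is then a maximum-weight matching of plays to slots:

- A probed arm $m$ has $D_m$ slots, each of weight $X_{m,k}$ for play $k$.
- Slot $j$ of an unprobed arm $m$ has weight $\mu_{m,k}\Pr[D_m\ge j]$ for play $k$.

The second rule expresses the convention of [1] that plays with larger means have priority.

Let $f(S)$ be the expected weight of this matching, and let $f_{\rm prob}(S)$ be the same quantity when only probed arms may be used. By [1, Lemmas 1–4], the probed-only value is monotone and submodular in $S$ for every realization, and

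$$f_{\rm prob}(S)\le f(S)\le f_{\rm prob}(S)+f(\emptyset).\tag{1}$$

### 3.3 Objective and Regret

The objective is $R(S)=(1-\alpha(|S|))f(S)$, where the overhead $\alpha$ is nondecreasing, $\alpha(0)=0$ and $\alpha(I)=1$. Let $S^*$ be a maximizer. We call $\kappa=f(\emptyset)/R(S^*)\in(0,1]$ the *no-probing share*, ignoring the trivial case where all rewards vanish.

Online, the distributions are unknown. A learner that probes $S_1,\dots,S_T$ has $\beta$-regret $\sum_{t\le T}(\beta R(S^*)-R(S_t))$.

## 4 The Offline Setting

### 4.1 Hardness of Offline Probing

The reduction passes through an intermediate problem. A *role system* has a ground set $\Omega$, a set $O$ of options, an integer budget $n$, and a rational rate $\theta\in(0,1]$. Each option has a list of $Q$ roles, with repetition allowed. A *role* is a pair $(A,c)$ with $A\subseteq\Omega$ and integer capacity $1\le c\le|A|$. It is *unit* if $c=1$ and *ample* if $c=|A|$. Let $a$ be the largest $|A|$.

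A vector $x\in[0,1]^O$ is *feasible* if $\sum_o x_o\le n$. Each entry in the list of option $o$ then arrives an independent $\mathrm{Poisson}(\theta x_o)$ number of times. Each arrival of $(A,c)$ may serve up to $c$ points of $A$. Let $\Phi(x)$ be the expected maximum fraction of $\Omega$ that can be served.

The lemmas and the proposition of this section are proved in the appendix.

**Lemma 1.** *For every $\varepsilon>0$, it is NP-hard to distinguish the following cases for a role system whose roles are all unit or ample.*

- *YES: some $x\in\{0,1\}^O$ with $\sum_ox_o=n$ has $\Phi(x)\ge1-\varepsilon$.*
- *NO: every feasible $x$ has $\Phi(x)\le3/4+\varepsilon$.*

*The parameters $\theta,Q,a,|O|/n$ and $n/|\Omega|$ depend only on $\varepsilon$. Moreover, a deterministic polynomial-time test accepts every feasible $x$ with $\Phi(x)>3/4+\varepsilon$, and accepts no feasible $x$ in the NO case.*

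The gadget is a grid in which ample roles are slabs and unit roles are lines. The arriving slabs cover half the grid, and the lines bring enough capacity for the other half. With consistent labels, every line crosses the slabs, so almost no capacity is wasted. With inconsistent labels, half the lines lie entirely inside slabs, and the value falls to $\frac12+\frac14$.

**Lemma 2.** *Fix $\varepsilon>0$ and the parameters $\theta,Q,a,|O|/n,n/|\Omega|$. From a role system one can construct, in polynomial time, a number $Z\ge2$ and a PUCS instance with deterministic rewards and $\{0,1\}$-valued overhead, such that:*

1. *$f(\emptyset)\le\varepsilon Z$.*
2. *For each $x\in\{0,1\}^O$ with $\sum_ox_o=n$, some $S$ has $R(S)\ge(\Phi(x)-\varepsilon)Z$.*
3. *From any $S$ one can compute in polynomial time a feasible $x$ with $R(S)\le(\Phi(x)+\varepsilon)Z$.*

An option produces random roles, whereas an arm here has a fixed reward vector. We give each arm one role in each of many layers, at widely separated scales, so that its realized resource count determines which layer matters. A probing set might favor arms with convenient roles, but an entropy bound shows that it can do so in only a few layers.

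**Theorem 1.** *Fix $\beta>3/4$ and $\kappa_0>0$. Approximating $R(S^*)$ within a factor $\beta$ is NP-hard. Unless P = NP, no deterministic polynomial-time algorithm finds a set with $R(S)\ge\beta R(S^*)$, even on instances with deterministic rewards, $\{0,1\}$-valued overhead and $\kappa\le\kappa_0$. Unless NP = RP, no randomized polynomial-time algorithm does so in expectation.*

*Proof.* Choose $\varepsilon<1/4$ such that

$$\beta':=\frac{3/4+2\varepsilon}{1-2\varepsilon}<\beta,\qquad \frac{\varepsilon}{1-2\varepsilon}\le\kappa_0,$$

and compose Lemmas 1 and 2. In the YES case, $R(S^*)\ge(1-2\varepsilon)Z$ and $\kappa\le\kappa_0$. In the NO case, $R(S^*)\le(3/4+2\varepsilon)Z$. This proves the first claim.

Now run the supposed algorithm for its time bound, convert its output to $x$ by Lemma 2, and apply the test of Lemma 1. The test never accepts in the NO case. In the YES case it accepts whenever $R(S)>\beta'R(S^*)$, because then $\Phi(x)>3/4+\varepsilon$. A deterministic algorithm always meets this condition. A randomized one meets it with probability at least $\beta-\beta'$, since $R(S)\le R(S^*)$. ∎

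No choice of unit and ample roles gives a smaller constant in Lemma 1.

**Proposition 1.** *For every role system with only unit and ample roles, there is a concave $\Psi$ with $\frac34\Psi\le\Phi\le\Psi$. A feasible $x$ with $\mathbb E\,\Phi(x)\ge\frac34\max\Phi-\xi$ can be found in time polynomial in the input size and $1/\xi$.*

### 4.2 Offline Probing by Convex Programming

We return to arbitrary PUCS instances and put $\rho=1-e^{-\gamma}/2$.

**Algorithm 1.**

1. For each arm $m$, draw $W$ independent samples $(D_{m,s},(X_{m,s,k})_k)$, $s\in[W]$.
2. For $i=0,\dots,I$, compute the maximum $\mathrm{CP}_i$ of $\sum_{m,s,k}X_{m,s,k}\,y_{m,s,k}$ over $x\in[0,1]^M$ and $y\ge0$, subject to
$$\sum_mx_m\le i,\qquad \sum_ky_{m,s,k}\le \frac{D_{m,s}x_m}{W}\quad\text{for all }m,s,\tag{2}$$
$$\sum_{(m,s)\in B}y_{m,s,k}\le1-\exp\Big(-\sum_{(m,s)\in B}\frac{x_m}{W}\Big)\quad\text{for all }k\text{ and }B\subseteq[M]\times[W].\tag{3}$$
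3. Choose $i$ maximizing $(1-\alpha(i))\mathrm{CP}_i$. Round its vector $x$ to a set $S$ by randomized pipage rounding.

Pipage rounding [13] returns a set with $|S|\le i$. For every monotone submodular function, the expected value of this set is at least that of a set containing each $m$ independently with probability $x_m$.

Let $\hat f$ denote $f_{\rm prob}$ for the empirical instance, in which each arm independently takes one of its $W$ samples uniformly at random.

**Lemma 3.** *Conditionally on the samples, the rounded set satisfies $\mathbb E\hat f(S)\ge\rho\,\mathrm{CP}_i$.*

**Lemma 4.** *For every $S$ with $|S|\le I$ and every $\eta\in(0,1]$,*

$$\mathbb E\,\mathrm{CP}_{|S|}\ge(1-\eta)f_{\rm prob}(S)-\ln(1/\eta)f(\emptyset)-O\big(K\sqrt{\ln(2MK)/W}\big).$$

**Theorem 2.** *For every $\xi>0$, Algorithm 1 with a suitable $W=\mathrm{poly}(M,K,1/\xi)$ satisfies*

$$\mathbb E R(S)\ge\rho\left((1-\kappa)^2-\kappa\ln\frac1\kappa\right)R(S^*)-\xi.$$

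*Proof.* For a fixed set, $\hat f$ is an unbiased estimate of $f_{\rm prob}$, and changing one of the $MW$ samples changes it by at most $K/W$. McDiarmid's inequality and a union bound over the $2^M$ sets give

$$\mathbb E\max_{S'}|\hat f(S')-f_{\rm prob}(S')|=O(KM/\sqrt W).$$

By (1), Lemma 3 and the choice of $i$,

$$\mathbb ER(S)\ge\rho\,(1-\alpha(|S^*|))\,\mathbb E\,\mathrm{CP}_{|S^*|}-O(KM/\sqrt W).$$

Apply Lemma 4 to $S^*$ with $\eta=\kappa$. The result follows because $f(\emptyset)=\kappa R(S^*)$ and, by (1), $(1-\alpha(|S^*|))f_{\rm prob}(S^*)\ge(1-\kappa)R(S^*)$. ∎

**Comparison with greedy probing.** As $\kappa\to0$, the analysis in [1] gives a ratio of $1-1/e\approx0.632$. Theorem 2 gives $0.719$, and Theorem 1 excludes anything above $0.75$. The additive error does not affect this comparison, since the YES instances have $R(S^*)\ge1$.

### 4.3 Time Complexity Analysis

The constraints (3) are jointly convex in $(x,y)$. To separate them for a play $k$, it suffices to sort the pairs $(m,s)$ by decreasing $y_{m,s,k}/x_m$ and check the prefixes [11, Theorem 5]. The ellipsoid method therefore finds feasible solutions within any inverse-polynomial additive error, which we absorb into $\xi$. Algorithm 1 runs in time polynomial in the input size and $1/\xi$, and does not need to know $\kappa$.

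## 5 The Online Setting

Xu et al. study $\beta$-regret for $\beta=(e-1)/(2e-1)$. Theorem 1 limits how far this benchmark can be raised.

**Theorem 3.** *Fix $\beta>3/4$ and $c>0$. Unless NP = RP, no learner running in time $\mathrm{poly}(M,K,D_{\max},T)$ has expected $\beta$-regret at most $\mathrm{poly}(M,K,D_{\max})\,T^{1-c}$ on all instances.*

*Proof.* Given an instance from Theorem 1, choose a polynomial horizon $T$ for which the regret bound divided by $T$ is at most $(\beta-3/4)/2$. Simulate the learner and output $S_t$ for a uniformly random $t$. In the YES case $R(S^*)\ge1$, so

$$\mathbb ER(S_t)\ge\tfrac12\left(\beta+\tfrac34\right)R(S^*).$$

This ratio exceeds $3/4$, and the proof of Theorem 1 gives NP = RP. ∎

## 6 Conclusion

Under standard complexity assumptions, the approximation ratio for PUCS cannot be raised above $3/4$, offline or online. When almost all of the reward depends on probing, $0.719$ is attainable. We have not determined the exact threshold of PUCS, and Theorem 2 does not give $0.719$ when the no-probing share is substantial. Proposition 1 suggests asking whether $3/4$ is attainable for arbitrary capacities.

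# Appendix: Supplementary Material

## Overview

Section A proves Lemmas 1 and 2, which are the main technical contributions, and Proposition 1. Section B proves Lemmas 3 and 4.

Throughout, $z_+=\max(z,0)$. We use the standard fact that the derivative of an expectation with respect to a Poisson rate is the expected change caused by one extra arrival.

## A Proofs for the Lower Bound

### A.1 Proof of Lemma 1

A Label Cover instance is a biregular bipartite graph on $V\cup U$, with a map $\pi_{uv}:\Sigma\to[d]$ on each edge. Labels $\ell\in\Sigma$ at $v$ and $r\in[d]$ at $u$ satisfy the edge if $\pi_{uv}(\ell)=r$. For every $\delta>0$, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a $\delta$ fraction can, with degrees and alphabets depending only on $\delta$ [6, 7, 8].

Assume $\varepsilon<1/4$ is rational, and take $\delta=\varepsilon^2/16$. Let $h$ be the degree on $U$. Replacing every vertex of $V$ by equally many copies preserves the optimum, so we may assume $h\ge1/\delta$. Number the neighbors of each $u$ from $1$ to $h$. Fix a rational $\lambda\in[\ln2,\ln2+\varepsilon]$, and note that $\lambda<1$.

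**Construction.** Put

$$\Omega=U\times[h]^d,\qquad O=V\times\Sigma,\qquad n=|V|.$$

A *line in direction $r$* in the grid of $u$ is obtained by fixing all coordinates except the $r$th. Whenever $v$ is the $j$th neighbor of $u$ and $r=\pi_{uv}(\ell)$, give option $(v,\ell)$:

- an ample role on the *slab* $\{(u,z):z_r=j\}$, at rate $\lambda x_{v,\ell}$;
- a unit role on every line in direction $r$ in the grid of $u$, each at rate $x_{v,\ell}/2$.

To realize these rates, choose $\theta$ so that $\lambda/\theta$ and $1/(2\theta)$ are integers, and repeat list entries. The lists have equal length by regularity, and the five parameters in the lemma depend only on $\varepsilon$.

**Completeness.** Let $x$ indicate a satisfying labeling. In each grid all roles have the same direction. The lines in that direction partition the grid, and each meets each slab in one point.

On a given line, the number of points missed by the arriving slabs is $Y\sim\mathrm{Bin}(h,e^{-\lambda})$. Independently, the line receives $Y'\sim\mathrm{Poisson}(h/2)$ unit arrivals. All but $(Y-Y')_+$ of its points can be served. Since $\mathbb E(Y-Y')\le0$,

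$$\mathbb E(Y-Y')_+\le\sqrt{\operatorname{Var}(Y-Y')}\le\sqrt h.$$

Thus $\Phi(x)\ge1-h^{-1/2}\ge1-\varepsilon$.

**An upper bound for every feasible $x$.** Fix $u$, with neighbors $v_1,\dots,v_h$, and define

$$x_{j,r}=\sum_{\ell:\,\pi_{uv_j}(\ell)=r}x_{v_j,\ell},\qquad y_r=\frac1h\sum_jx_{j,r},\qquad y=\sum_ry_r,$$

$$P_r=\frac1h\sum_je^{-\lambda x_{j,r}},\qquad P=\prod_rP_r,\qquad \sigma_u=\max_r\frac1h\sum_j\min(1,x_{j,r}).$$

A uniformly random point is missed by all arriving slabs with probability $P$. Jensen's inequality gives $P\ge e^{-\lambda y}$. Also $1-P_r\le\sigma_u$, because $\lambda<1$.

A uniformly random line in direction $r$ is contained in no arriving slab with probability

$$\prod_{r'\ne r}P_{r'}=P+(1-P_r)\prod_{r'\ne r}P_{r'}\le P+\sigma_u.$$

The expected number of unit arrivals in direction $r$ is $h^dy_r/2$. Their lines are uniform and independent of the slabs.

Every served point either lies in an arriving slab, or is served by a unit arrival whose line is contained in no arriving slab. Hence the expected served fraction of this grid is at most

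$$1-P+\frac y2(P+\sigma_u).\tag{4}$$

Let $g(y)=1-e^{-\lambda y}(1-y/2)_+$. For $y\le2$, expression (4) is at most $g(y)+\sigma_u$. For $y>2$, the served fraction is at most $1=g(y)$.

The function $g$ is nondecreasing and concave, since a product of nonnegative, nonincreasing convex functions is nonincreasing and convex. By biregularity, the average of $y$ over $u$ is at most $1$. Writing $\bar\sigma$ for the average of $\sigma_u$, we obtain

$$\Phi(x)\le g(1)+\bar\sigma\le\frac34+\frac\varepsilon4+\bar\sigma.\tag{5}$$

**Soundness.** Suppose at most a $\delta$ fraction of the edges can be satisfied. Call $v$ *heavy* if $\sum_\ell x_{v,\ell}>\delta^{-1/2}$. At most a $\sqrt\delta$ fraction of $V$ is heavy, so heavy vertices contribute at most $\sqrt\delta$ to $\bar\sigma$.

Give each other vertex $v$ the label $\ell$ with probability $\sqrt\delta\,x_{v,\ell}$, and complete the labeling of $V$ arbitrarily. Give each $u$ a label attaining $\sigma_u$. The expected satisfied fraction is at least $\sqrt\delta(\bar\sigma-\sqrt\delta)$. Therefore $\bar\sigma\le2\sqrt\delta=\varepsilon/2$, and (5) gives the NO bound.

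The test accepts exactly when $\bar\sigma>\varepsilon/2$. By (5) and the last bound, it has both stated properties. ∎

### A.2 Proof of Lemma 2

**Construction.** Let $J\ge3$ and $\Gamma\ge2$ be integer constants, chosen below. For $i\in[J]$, put $n_i=\Gamma^{J-i}$, and let $\mathcal T_i=[n_i]\times[Q]$ be the set of *addresses* in layer $i$. The arms are all tuples

$$(o,t_1,\dots,t_J)\in O\times\mathcal T_1\times\dots\times\mathcal T_J.$$

There are $N=\prod_i|\mathcal T_i|$ arms per option, so $M=|O|N$.

Layer $i$ consists of $n_i$ copies of $\Omega$. Each point in each copy is replaced by $b_i=M\Gamma^{2i}$ plays of weight $w_i=\Gamma^{-i}$. Every layer then has total weight $M\Gamma^J|\Omega|$. Let $Z=JM\Gamma^J|\Omega|$ be the total over all layers.

Consider an arm with option $o$ and address $t_i=(s,q)$, and let $(A_i,c_i)$ be the $q$th role of $o$. In layer $i$, its reward is $w_i$ for the plays representing $A_i$ in copy $s$, and zero for all other plays.

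Independently, each arm takes *level* $i\in[J]$ with probability

$$p_i=\theta|\mathcal T_i|/N,$$

and then has $c_ib_i$ resource units. Otherwise it takes level $0$ and has one unit. This is well defined, because

$$\sum_ip_i\le2|\mathcal T_1|/N\le2/|\mathcal T_2|\le2/\Gamma.$$

Finally, set $I=nN+1$, with $\alpha=0$ below $I$ and $\alpha(I)=1$. The instance has polynomial size.

Define the constant $\Lambda=\theta Qan/|\Omega|$. For every $i$,

$$nNp_i\cdot ab_iw_i=\Lambda Z/J.\tag{6}$$

**Step 1: unprobed arms earn little.** Their first slots contribute at most $M\le Z/\Gamma$ in total. Every later slot is available with probability at most $2/\Gamma$, so a play assigned to it earns at most that fraction of its weight. Hence

$$f(\emptyset)\le3Z/\Gamma.\tag{7}$$

For Steps 2–4, fix $S$ with $|S|=nN$. Let $x_o$ be the number of its arms with option $o$, divided by $N$. This vector is feasible.

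**Step 2: the level selects a layer.** Let $G(S)$ be the expected optimum when only arms of $S$ are used, an arm of level $i\ge1$ serves only layer $i$, and arms of level $0$ serve nothing.

In any assignment, an arm of level $i$ earns at most

$$\sum_{i'<i}ab_{i'}w_{i'}\le2ab_iw_i/\Gamma$$

from earlier layers, because it has few neighbors there. It earns at most $c_ib_iw_i/\Gamma\le ab_iw_i/\Gamma$ from later layers, because their weights are small. Arms of level $0$ earn at most $M$ together. Deleting these contributions from an optimal assignment and using (6) gives

$$0\le f_{\rm prob}(S)-G(S)\le(1+3\Lambda)Z/\Gamma.\tag{8}$$

The restricted problem separates over the copies of $\Omega$. In a copy in layer $i$, regard the level-$i$ arms addressed to it as arrivals of their roles. All supplies and demands are those of the role system multiplied by $b_i$. By integrality of maximum flow, the value of the copy is $b_iw_i$ times the number of points those arrivals can serve.

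**Step 3: addresses are nearly uniform in most layers.** Draw $(o,t_1,\dots,t_J)$ uniformly from $S$. Let $\Delta_i$ be the $\ell_1$ distance between the law of $(o,t_i)$ and the product of the law of $o$ with the uniform law on $\mathcal T_i$.

With $H$ denoting entropy, $H(t_1,\dots,t_J\mid o)\ge\ln(nN)-\ln|O|$. Pinsker's inequality and subadditivity give

$$\frac12\sum_i\Delta_i^2\le\sum_i\big(\ln|\mathcal T_i|-H(t_i\mid o)\big)\le\ln N-H(t_1,\dots,t_J\mid o)\le\ln\frac{|O|}{n}.$$

Consequently,

$$\frac1J\sum_i\Delta_i\le\sqrt{\frac{2\ln(|O|/n)}{J}}.\tag{9}$$

**Step 4: comparison with Poisson arrivals.** Fix a layer $i$. Let $N_{o,t}$ count the arms of $S$ with option $o$ and address $t_i=t$. The numbers of these arms at level $i$ are independent $\mathrm{Bin}(N_{o,t},p_i)$ variables. If they were $\mathrm{Poisson}(\theta x_o)$ instead, the layer would contribute exactly $\Phi(x)Z/J$ to $G(S)$.

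Bernoulli and Poisson variables of mean $p$ can be coupled with expected absolute difference $2(e^{-p}-1+p)\le p^2$. Two Poisson variables can be coupled with expected absolute difference equal to the distance between their means. Since $\theta x_o=nNp_i\cdot(x_o/n)/|\mathcal T_i|$, the expected total discrepancy in the counts is at most

$$\sum_{o,t}\left(N_{o,t}p_i^2+|N_{o,t}p_i-\theta x_o|\right)=nNp_i(p_i+\Delta_i).$$

One arrival changes the layer's value by at most $ab_iw_i$. By (6), the error in layer $i$ is therefore at most $\Lambda(p_i+\Delta_i)Z/J$. Summing over layers and using (8) and (9),

$$\left|\frac{f_{\rm prob}(S)}Z-\Phi(x)\right|\le\frac{1+5\Lambda}{\Gamma}+\Lambda\sqrt{\frac{2\ln(|O|/n)}{J}}.\tag{10}$$

**Conclusion.** Choose $J$ and $\Gamma$ so that the right side of (10), plus $3/\Gamma$, is at most $\varepsilon$. Property 1 follows from (7).

For property 2, probe all arms whose option has $x_o=1$, and apply (1) and (10).

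For property 3, a set of size $I$ has reward zero, so any feasible $x$ works. Extend any smaller set to size $nN$, which cannot decrease $f_{\rm prob}$, and take the corresponding $x$. Then apply (1), (7) and (10). ∎

### A.3 Proof of Proposition 1

Replace each ample role on $A$ by singleton unit roles, one for each point of $A$, arriving independently at the original rate. Let $\Psi$ be the value of this split system.

**Concavity.** We follow the argument of [10]. With only unit roles, the number of served points is the rank of the arrivals in a transversal matroid. Fix the arrivals and contract them. The second difference for new copies of two roles is $-1$ if the copies are parallel non-loops, and $0$ otherwise.

Parallelism is transitive, and copies of one role are interchangeable. The matrix of second differences therefore consists of disjoint diagonal blocks with all entries $-1$, and zeros elsewhere. It is negative semidefinite, and so is its expectation, the Hessian in the rates. The rates are linear in $x$, so $\Psi$ is concave.

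**Upper bound.** Move rate continuously from the ample roles to their singletons. One ample arrival is equivalent to the simultaneous arrival of all its singletons. By submodularity, its marginal gain is at most the sum of theirs. The value is thus nondecreasing along the path, which gives $\Phi\le\Psi$.

**Lower bound.** Let $c_\omega$ be the probability that an ample arrival contains $\omega$. This is also the probability that one of the new singletons arrives at $\omega$.

In the split system, choose a maximum assignment that serves each point by a new singleton whenever one is present. Let $u_\omega$ be the probability that $\omega$ is served by an unsplit unit role. Then $c_\omega+u_\omega\le1$ and $|\Omega|\Psi=\sum_\omega(c_\omega+u_\omega)$.

In the original system, simulate the singletons independently and place the unit arrivals by the same rule. This placement is independent of the actual ample arrivals. Point $\omega$ is therefore served with probability at least

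$$c_\omega+u_\omega-c_\omega u_\omega\ge\tfrac34(c_\omega+u_\omega),$$

since $c_\omega u_\omega\le(c_\omega+u_\omega)^2/4\le(c_\omega+u_\omega)/4$.

Finally, sampled marginal gains give polynomially bounded unbiased estimates of $\nabla\Psi$. Projected stochastic gradient ascent therefore maximizes $\Psi$ to expected additive error $\xi$ in polynomial time. ∎

## B Proofs for the Algorithm

Put $b(\tau)=1-\tau+\tau\ln\tau$, with $b(0)=1$. Since $1-e^{-z}=\min_{0<\tau\le1}(b(\tau)+\tau z)$ for $z\ge0$, the constraints (3) for a play $k$ are equivalent to

$$\sum_{m,s}\left(y_{m,s,k}-\tau x_m/W\right)_+\le b(\tau)\qquad\text{for all }\tau\in(0,1].\tag{11}$$

### B.1 Proof of Lemma 3

We first prove a version of the truncation bound of [12] for the constraints of [11].

**Lemma 5.** *Let $Y_1,\dots,Y_M\in[0,1]$ be independent, with $\sum_m\mathbb E(Y_m-\tau)_+\le b(\tau)$ for all $\tau\in(0,1]$. Then $\mathbb E\min(1,\sum_mY_m)\ge\rho\sum_m\mathbb EY_m$.*

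*Proof.* Put $L=\sum_m\mathbb EY_m$. The hypothesis gives $L\le\min_\tau(b(\tau)+M\tau)<1$. With $\psi(z)=(z-1)_+$, we must show that $\mathbb E\psi(\sum_mY_m)\le(1-\rho)L$.

For a measure $\nu$ on $[0,1]$, let $C_\nu$ be the sum of the points of a Poisson process with intensity $\nu$. Take $\nu$ to be the sum of the laws of the $Y_m$.

If one $Y_m$ is replaced by a sum of $j$ independent copies, the expectation of $\psi$ is convex in $j$. By Jensen's inequality, taking $j\sim\mathrm{Poisson}(1)$ cannot decrease it. Doing this for every $m$ gives

$$\mathbb E\psi\Big(\sum_mY_m\Big)\le\mathbb E\psi(C_\nu).$$

Let $\nu_L(du)=du/u$ on $[1-L,1]$. The function $\tau\mapsto\int(u-\tau)_+\,d\nu_L$ equals $b(\tau)$ on $[1-L,1]$. It is affine on $[0,1-L]$, with value $L$ at zero. The corresponding function for $\nu$ is convex, is at most $b$, and also equals $L$ at zero. It therefore lies below the function for $\nu_L$ everywhere.

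As the first moments agree, it follows that $\int\chi\,d\nu\le\int\chi\,d\nu_L$ for every continuous convex $\chi$ with $\chi(0)=0$. This is the converse Jensen inequality of [11].

Interpolate linearly from $\nu$ to $\nu_L$, and let $C$ be the Poisson sum along the path. The derivative of $\mathbb E\psi(C)$ is $\int\chi\,d(\nu_L-\nu)$, where $\chi(u)=\mathbb E[\psi(C+u)-\psi(C)]$ is convex and vanishes at zero. Hence

$$\mathbb E\psi(C_\nu)\le F(L):=\mathbb E\psi(C_{\nu_L}).$$

We claim that $F$ is convex on $[0,1)$. First replace $\psi$ by a smooth convex Lipschitz function. With $u=1-L$ and $C=C_{\nu_L}$, differentiation gives

$$F'(L)=\frac{\mathbb E[\psi(C+u)-\psi(C)]}{u},\qquad F''(L)=\frac{\mathbb E[\psi(C+2u)-\psi(C+u)-u\psi'(C+u)]}{u^2}\ge0.$$

Uniform approximation proves the claim for the original $\psi$. Since $F(0)=0$, we get $F(L)\le L\,F(1^-)$.

As $L\uparrow1$, the sum $C_{\nu_L}$ increases to a Dickman variable $C_1$, which has mean $1$ and density $e^{-\gamma}$ on $[0,1]$ [14]. Thus

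$$F(1^-)=\mathbb E(C_1-1)_+=\mathbb E(1-C_1)_+=e^{-\gamma}/2=1-\rho.\qquad∎$$

To prove Lemma 3, it suffices by pipage rounding to include each arm independently with probability $x_m$. If arm $m$ is included and takes sample $s$, let it offer the fraction

$$Y_{m,k}=Wy_{m,s,k}/x_m$$

to play $k$. Excluded arms offer zero. The offers of an arm respect its capacity by (2), and each is at most $1$ by (3) for singletons.

Each play keeps its most valuable offers, up to a total of one unit. This is a feasible fractional assignment. Writing $\hat X_{m,k}$ for the reward in the sample taken by $m$, integrality gives

$$\mathbb E\hat f(S)\ge\sum_k\int_0^1\mathbb E\min\Big(1,\sum_mY_{m,k}\mathbf 1\{\hat X_{m,k}>v\}\Big)\,dv.$$

For fixed $k$ and $v$, the inner summands are independent, and they satisfy the hypothesis of Lemma 5 by (11). The right side is therefore at least $\rho\sum_{m,s,k}X_{m,s,k}y_{m,s,k}=\rho\,\mathrm{CP}_i$. ∎

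### B.2 Proof of Lemma 4

Fix the samples, and fix an optimal assignment rule for the empirical instance on $S$. For $m\in S$, let $\varphi_{m,s,k}$ be the probability that $m$ serves $k$, given that $m$ takes sample $s$. Using the true distributions, define

$$t_{m,s,k}=\Pr[D_m\ge D_{m,s}]\cdot\Pr[X_{m,k}\ge X_{m,s,k}].$$

For each $(m,k)$, order the samples by increasing $t_{m,s,k}$, breaking ties arbitrarily. Let $q_{m,s,k}\in\{1/W,\dots,1\}$ be the rank of $s$ divided by $W$. Set

$$x=\mathbf 1_S,\qquad y_{m,s,k}=\varphi_{m,s,k}(1-q_{m,s,k})/W\quad(m\in S),$$

and $y=0$ elsewhere.

**Feasibility.** The constraints (2) hold because the assignment rule respects capacities. To check (11), fix $k$ and $\tau\in(0,1]$, and suppress indices. Let $B_m$ be the set of samples with $\varphi(1-q)>\tau$. On $B_m$ we have $q<1$ and

$$\varphi(1-q)-\tau\le\varphi-\frac{\tau}{1-q}.$$

The ranks are distinct, so

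$$\frac1W\sum_{s\in B_m}\frac1{1-q}\ge\sum_{j=1}^{|B_m|}\frac1{W-j}\ge-\ln\left(1-\frac{|B_m|}W\right)=:\lambda_m.$$

Moreover, $\frac1W\sum_m\sum_{s\in B_m}\varphi$ is the probability that $k$ is served by an arm $m$ whose sample lies in $B_m$. This is at most the probability that such an arm exists, which is $1-e^{-\sum_m\lambda_m}$. The left side of (11) is therefore at most

$$1-e^{-\sum_m\lambda_m}-\tau\sum_m\lambda_m\le b(\tau).$$

**Value.** For a fresh sample, the two factors defining $t$ are independent, and each stochastically dominates a uniform variable on $[0,1]$. Thus, for $z\in(0,1]$,

$$\Pr[t\le z]\le z\left(1+\ln\frac1z\right)\le\eta+z\ln\frac1\eta,$$

where the last expression is the tangent at $z=\eta$ to the concave middle one.

Let $\zeta$ be the largest uniform distance, over all $(m,k)$, between the empirical and true distribution functions of $t$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\zeta=O(\sqrt{\ln(2MK)/W})$. A normalized rank is at most the empirical distribution function at that sample, so $q\le\eta+t\ln(1/\eta)+\zeta$. Since $\hat f(S)=\frac1W\sum X\varphi\le K$,

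$$\mathrm{CP}_{|S|}\ge(1-\eta)\hat f(S)-K\zeta-\ln\frac1\eta\cdot\frac1W\sum_{m,s,k}X_{m,s,k}\,t_{m,s,k}\,\varphi_{m,s,k}.\tag{12}$$

Suppose that the assignment rule places $k$ in slot $j\le D_{m,s}$ of arm $m$. Markov's inequality gives

$$X_{m,s,k}\,t_{m,s,k}\le\mu_{m,k}\Pr[D_m\ge j].$$

The right side is the weight of the same edge when no arm is probed. In every realization, the sum of $Xt$ over the assigned edges is therefore at most $f(\emptyset)$. The average $\frac1W\sum Xt\varphi$ in (12) is the expectation of this sum, so it is also at most $f(\emptyset)$.

Taking expectations over the samples, and using $\mathbb E\hat f(S)=f_{\rm prob}(S)$, completes the proof. ∎
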